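\documentclass[12pt,draftcls,onecolumn,letter]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{theorem}{\bfseries Theorem}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Lout}{\mathcal{L}^{out}}
\newcommand{\Hy}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A Short Proof of Consensus under Misaligned Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ahn, Trinh and Lee: planar
agents on a connected undirected graph reach a consensus if the input of each
agent is rotated by its own constant angle of magnitude less than $\pi/2$. We
treat a misaligned agent as an aligned agent with a complex mass. The center
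of mass is conserved, and once it is subtracted, one scalar identity locates
all the remaining eigenvalues. Convergence, the multiplicity of the zero
eigenvalue and the consensus point follow together, without a Lyapunov
function, a diagonalization of the Laplacian, or a theorem on matrix products.
The proof also allows one agent to exceed $\pi/2$ by an explicit margin.
\end{abstract}

\section{Introduction}
Consensus algorithms bring a network of agents to a common state by moving
each agent toward its neighbors. On a connected undirected graph, the usual
analysis has two steps: the average of the states is conserved, and the
disagreement from the average decays \cite{olfati2004}.

This analysis presumes that the agents move in the directions they compute.
Ren \cite{ren2009} studied inputs that are all multiplied by a common matrix,
such as a rotation. Ahn, Trinh and Lee \cite{ahn2017} let each planar agent
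have its own rotation angle $\theta_i$, in which case the average need not be
conserved. Their main result \cite[Theorem~1]{ahn2017} is that, on a connected
undirected graph, $\cos\theta_i>0$ for all $i$ still ensures a consensus, and
that the eigenvalues of the misaligned Laplacian have positive real parts
apart from two zeros.

Several routes to this result are known. In \cite{ahn2017}, the graph
Laplacian is orthogonally diagonalized and a Lyapunov function is built in the
reduced coordinates. Li, Li and Rajan \cite[Theorems~1 and~4]{li2024}, who
also treat three dimensions and generalized Laplacians, make the same
reduction and then invoke a theorem on Hurwitz matrix products
\cite{duan1998}. The Lyapunov inequality can also be written without the
reduction, as Garc\'{\i}a de Marina \cite[Remark~1]{marina2026} does for
distance-based formations. General tools for such spectra include the
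semidefinite inertia theorems \cite{carlson1963} and the phase bounds for
matrix products \cite[Theorem~5.2]{qiu2022}.

The contributions of this paper are as follows. First, we show that the usual
two-step analysis already proves the theorem, provided that the average is
taken with the complex masses $e^{-\jj\theta_i}$. Second, we recover the
remaining theorems of \cite{ahn2017} in a few lines, and we obtain an explicit
sufficient condition when one agent has $\cos\theta_i\le 0$ and the others
have $\cos\theta_i>0$. The individual ingredients are not new. Complex
coordinates are standard for planar agents \cite{dong2014}. Writing an
eigenvalue of a product as a quotient of two quadratic forms is classical; see
\cite{williams1967} and \cite[Section~1.7]{horn1991}. The conserved quantity
appears in \cite[Theorem~4]{ahn2017}, where it identifies the limit after
convergence has been proved. The simplification comes from using it at the
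start, where it removes the zero eigenvalue from the problem.

Section~\ref{sec_form} states the model, and Section~\ref{sec_analysis}
contains the proofs. Section~\ref{sec_examples} gives examples,
Section~\ref{sec_dis} compares the proof with the earlier ones, and
Section~\ref{sec_conc} concludes.

\section{Problem Formulation}\label{sec_form}
Let $\mathcal{G}$ be an undirected graph on $n\ge2$ agents, with weights
$a_{ik}=a_{ki}>0$ on the edges and $a_{ik}=0$ otherwise, including $a_{ii}=0$.
The setting of \cite{ahn2017} is $a_{ik}\in\{0,1\}$. We assume throughout that
$\mathcal{G}$ is connected, which is implicit in \cite[Theorem~1]{ahn2017} and
is necessary for a consensus. Agent $i$ has position
$p_i=(x_i,y_i)^T\in\mathbb{R}^2$ and a constant misalignment $\theta_i$, and
it obeys
\begin{align}\label{eq_model}
\dot p_i=-D(\theta_i)\sum_k a_{ik}(p_i-p_k),\qquad
D(\theta)=\begin{bmatrix}\cos\theta&-\sin\theta\\
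\sin\theta&\cos\theta\end{bmatrix}.
\end{align}
Stacking the positions gives $\dot p=-\Lout p$, with
$\Lout\in\mathbb{R}^{2n\times2n}$.

Put $z_i=x_i+\jj y_i$, where $\jj^2=-1$. Since $D(\theta)$ acts as
multiplication by $e^{\jj\theta}$, the model reads
\begin{align}\label{eq_mass}
w_i\dot z_i=-(\Lap z)_i,\qquad w_i\triangleq e^{-\jj\theta_i},\qquad
(\Lap z)_i\triangleq\sum_k a_{ik}(z_i-z_k).
\end{align}
We call $w_i$ the \textit{mass} of agent $i$. Thus $\dot z=-Mz$ with
$M=\mathrm{diag}[w_i]^{-1}\Lap\in\mathbb{C}^{n\times n}$. In the coordinates
$(x+\jj y,\,x-\jj y)$, the matrix $\Lout$ becomes
$\mathrm{blkdiag}[M,\overline M]$. Its eigenvalues, with algebraic
multiplicity, are therefore those of $M$ together with their conjugates.

\section{Convergence and stability analysis}\label{sec_analysis}
The only stability result we use is the basic one for linear systems: if all
eigenvalues of a matrix $A$ have positive real parts, then $e^{-tA}\to0$
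exponentially as $t\to\infty$. Let $\one=(1,\ldots,1)^T$. The following
familiar facts do not involve the angles.

\begin{lemma}\label{lem_lap}
For every $v\in\mathbb{C}^n$ we have $\sum_i(\Lap v)_i=0$. If $v$ is not a
multiple of $\one$, then $v^*\Lap v$ is real and positive.
\end{lemma}
\begin{proof}
Pair the terms $(i,k)$ and $(k,i)$. In $\sum_i(\Lap v)_i$ they cancel, and in
$v^*\Lap v$ they add up to $a_{ik}|v_i-v_k|^2$. Since $\mathcal{G}$ is
connected, a nonconstant $v$ differs across some edge.
\end{proof}

We now prove the main theorem of \cite{ahn2017}. The statement includes the
consensus point, which is \cite[Theorem~4]{ahn2017}.

\begin{theorem}\label{thm_main}
Let $\mathcal{G}$ be connected and undirected, and let $\cos\theta_i>0$ for
all $i$. Then zero is an eigenvalue of $\Lout$ of algebraic multiplicity two,
and all other eigenvalues have positive real parts. Every consensus state is a
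stable equilibrium of (\ref{eq_model}), and from every initial state all
agents converge exponentially to the center of mass
\begin{align*}
c=\frac{\sum_i w_iz_i(0)}{\sum_i w_i}.
\end{align*}
\end{theorem}
\begin{proof}
Consider the hyperplane $\Hy=\{v\in\mathbb{C}^n:\sum_i w_iv_i=0\}$. It
contains the range of $M$, because $\sum_i w_i(Mv)_i=\sum_i(\Lap v)_i=0$. It
does not contain $\one$, because $\re w_i=\cos\theta_i>0$. Hence
$\mathbb{C}^n=\mathbb{C}\one\oplus\Hy$, with $M\one=0$ and $M\Hy\subseteq\Hy$.

Let $Mv=\lambda v$ with $0\ne v\in\Hy$, so that $v$ is not a multiple of
$\one$. Multiplying $\lambda w_iv_i=(\Lap v)_i$ by $\bar v_i$ and summing gives
\begin{align}\label{eq_key}
\lambda\sum_i w_i|v_i|^2=v^*\Lap v>0.
\end{align}
The sum on the left has positive real part, and $\lambda$ is a positive
multiple of its reciprocal. Therefore $\re\lambda>0$.

Thus $M$ has one zero eigenvalue, from $\mathbb{C}\one$, and $n-1$ eigenvalues
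with positive real parts, from $\Hy$. This proves the claim on $\Lout$.
Moreover, $e^{-tM}$ fixes $\one$ and decays exponentially on $\Hy$. So it is
bounded for $t\ge0$, which gives stability, and $z(0)-c\one\in\Hy$ gives
$z(t)\to c\one$ exponentially.
\end{proof}

The proof of the main theorem is now complete. The same notation gives the
eigenvalue regions of \cite[Theorems~2 and~3]{ahn2017}, with the scalar
Gershgorin argument in place of its block version. Let $m_i=\sum_k a_{ik}$.

\begin{theorem}\label{thm_regions}
Let $\mathcal{G}$ be connected and undirected. For arbitrary angles, every
eigenvalue of $\Lout$ lies in one of the discs
$|\lambda-m_ie^{\pm\jj\theta_i}|\le m_i$. If $\cos\theta_i<0$ for all $i$, then
all eigenvalues except two zeros have negative real parts. If $\cos\theta_i=0$
for all $i$, then all eigenvalues lie on the imaginary axis.
\end{theorem}
\begin{proof}
Let $Mv=\lambda v$ with $v\ne0$, and choose $i$ with $|v_i|$ largest. From
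$(\lambda w_i-m_i)v_i=-\sum_k a_{ik}v_k$ we get
$|\lambda-m_ie^{\jj\theta_i}|=|\lambda w_i-m_i|\le m_i$. Conjugation gives the
discs for $\overline M$. The second claim follows from
\textit{Theorem~\ref{thm_main}}, since adding $\pi$ to every angle negates
$\Lout$. For the third, suppose $\lambda\ne0$. Then $v$ is not a multiple of
$\one$, so (\ref{eq_key}) holds. The sum in (\ref{eq_key}) is purely
imaginary, and hence so is $\lambda$.
\end{proof}

Cosines of mixed signs are raised as a difficulty in \cite[Remark~1]{ahn2017}.
The proof of \textit{Theorem~\ref{thm_main}} covers some of these cases,
because it needs positivity only on $\Hy$.

\begin{theorem}\label{thm_one}
Let $\mathcal{G}$ be connected and undirected, let $\cos\theta_i>0$ for
$i\ge2$, and suppose that
\begin{align}\label{eq_margin}
\cos\theta_1>-\frac1s,\qquad s\triangleq\sum_{i\ge2}\frac1{\cos\theta_i}.
\end{align}
Then all conclusions of \textit{Theorem~\ref{thm_main}} hold.
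\end{theorem}
\begin{proof}
Let $0\ne v\in\Hy$ and $R=\sum_{i\ge2}|v_i|^2\cos\theta_i$. The
Cauchy--Schwarz inequality gives $|v_1|^2=|\sum_{i\ge2}w_iv_i|^2\le sR$. We
claim that
\begin{align}\label{eq_pos}
\re\sum_i w_i|v_i|^2=|v_1|^2\cos\theta_1+R>0.
\end{align}
If $v_1=0$, this holds because $R>0$. Otherwise the expression is at least
$|v_1|^2(\cos\theta_1+1/s)>0$. It follows that $\one\notin\Hy$, since
$\one\in\Hy$ would make the left side of (\ref{eq_pos}) vanish at $v=\one$.
The proof of \textit{Theorem~\ref{thm_main}} used the hypothesis on the angles
only for these two facts.
\end{proof}

\begin{remark}
With $u_i=w_iv_i$, inequality (\ref{eq_pos}) says that
$\mathrm{diag}[\cos\theta_i]$ is positive definite on the vectors with zero
sum. This is the matrix criterion of \cite[Theorem~1]{li2024} for the present
model. What \textit{Theorem~\ref{thm_one}} adds is the explicit bound
(\ref{eq_margin}) and a direct proof of sufficiency.
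\end{remark}

\section{Examples}\label{sec_examples}

\subsection{Example 1: Two agents with zero total mass}
Let $n=2$, $a_{12}=1$ and $\theta_1=-\theta_2=\pi/2$. Then $w_1+w_2=0$, so
$\one\in\Hy$, and
\begin{align*}
M=\jj\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad M^2=0.
\end{align*}
The null space of $\Lout$ still has dimension two, but all four eigenvalues
are zero. The solution $z(t)=z(0)-tMz(0)$ is the parallel drift simulated in
\cite{ahn2017}. Thus the null space alone does not count the zero eigenvalues,
and for arbitrary angles \cite[Lemma~2]{ahn2017} must be read as a statement
on geometric multiplicity. In \textit{Theorem~\ref{thm_main}}, the observation
$\one\notin\Hy$ is what excludes such a drift.

\subsection{Example 2: One agent adjacent to all others}
Let $a_{1i}=1$ and $\theta_i=\theta$ for all $i\ge2$, with $\cos\theta>0$. The
other edges are arbitrary. On the subspace $z_2=\cdots=z_n$, put
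$\delta=z_1-z_2$. Then $\dot z_1=-(n-1)e^{\jj\theta_1}\delta$ and
$\dot z_i=e^{\jj\theta}\delta$ for $i\ge2$. So the subspace is invariant, and
\begin{align*}
\dot\delta=-\lambda\delta,\qquad
\lambda=(n-1)e^{\jj\theta_1}+e^{\jj\theta},\qquad
\re\lambda=(n-1)\Big(\cos\theta_1+\frac1s\Big).
\end{align*}
If (\ref{eq_margin}) fails, a nonzero $\delta$ does not tend to zero. For this
family, (\ref{eq_margin}) is therefore necessary and sufficient for a
consensus from every initial state. For $n=2$ and $n=3$ it reads
$\cos\theta_1+\cos\theta>0$ and $2\cos\theta_1+\cos\theta>0$, in agreement
with the two cases solved in \cite[Section~V]{ahn2017}.

\subsection{Example 3: Five agents}
Cases 5 and 6 of the five-agent simulation in \cite{ahn2017} both have
$\cos\theta_1<0$, yet only the first converges. In Case 5 the angles are
$(\pi/1.8,\,\pi/18,\,0,\,-\pi/18,\,-\pi/8)$. Here $\cos\theta_1\approx-0.174$
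exceeds $-1/s\approx-0.243$, so \textit{Theorem~\ref{thm_one}} gives a
consensus on every connected undirected graph. Case 6 belongs to the family of
Example 2, with $\theta_1=5\pi/8$ and $\theta=0$. It has
$\lambda=4e^{5\pi\jj/8}+1\approx-0.5307+3.6955\,\jj$, which is the unstable
eigenvalue tabulated in \cite{ahn2017}.

\section{Discussions}\label{sec_dis}
We compare the proof of \textit{Theorem~\ref{thm_main}} with the shortest
complete forms of the earlier arguments that we know.

The Lyapunov argument of \cite{ahn2017} can be shortened by taking
$V=z^*\Lap z$ directly, in the manner of \cite{marina2026}. This gives
$\dot V=-2\sum_i|(\Lap z)_i|^2\cos\theta_i$, and three steps then remain. One
shows that $V\to0$, by a spectral gap estimate or by an invariance principle
modulo translations. One shows that the agents settle at a point, for instance
by integrating a bound on $\dot z$, since $V$ does not detect a common motion.
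Finally, one passes from the trajectories to the spectrum, which includes
ruling out a Jordan block at zero. Our proof replaces the derivative
computation by (\ref{eq_key}), and these three steps by the splitting
$\mathbb{C}\one\oplus\Hy$.

The spectral argument of \cite{li2024} diagonalizes $\Lap$, compresses the
system to the orthogonal complement of the consensus states, and applies
\cite{duan1998} to the compressed product. That complement is in general not
invariant. The resulting form is only block triangular, so the common motion
is still driven by the disagreement. In contrast, $\Hy$ is invariant and is
written down without computing any eigenvector. On $\Hy$ the original equation
(\ref{eq_mass}) is unchanged, so the masses stay diagonal and the sign of
$\re\lambda$ can be read off.

The general results of \cite{carlson1963,qiu2022} apply to much larger classes
of matrices, and their proofs are correspondingly longer. Our argument relies
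on an undirected graph and on constant angles. We do not claim that
(\ref{eq_margin}) is necessary outside the family of Example 2.

\section{Conclusion}\label{sec_conc}
For planar agents on a connected undirected graph with $\cos\theta_i>0$,
consensus under misaligned orientations follows from two observations. The
complex center of mass is conserved, and every mode about that center decays
by (\ref{eq_key}). The same reasoning gives the consensus point and the margin
(\ref{eq_margin}) for one badly misaligned agent. An explicit exact condition
for general graphs and angles is not obtained here.

\begin{thebibliography}{11}

\bibitem{olfati2004}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents
with switching topology and time-delays,'' \emph{IEEE Trans. on Automatic
Control}, vol.~49, no.~9, pp. 1520--1533, 2004.

\bibitem{ren2009}
W.~Ren, ``Collective motion from consensus with Cartesian coordinate
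coupling,'' \emph{IEEE Trans. on Automatic Control}, vol.~54, no.~6,
pp. 1330--1335, 2009.

\bibitem{ahn2017}
H.-S. Ahn, M.~H. Trinh, and B.-H. Lee, ``Consensus under misaligned
orientations,'' \emph{arXiv:1709.02604}, 2017.

\bibitem{li2024}
Z.~Li, C.~Li, and R.~T. Rajan, ``On the stability of consensus control under
rotational ambiguities,'' \emph{arXiv:2409.11979}, 2024.

\bibitem{duan1998}
G.-R. Duan and R.~J. Patton, ``A note on Hurwitz stability of matrices,''
\emph{Automatica}, vol.~34, no.~4, pp. 509--511, 1998.

\bibitem{marina2026}
H.~Garc\'{\i}a de Marina, ``A geometric theory of inconsistent measurements in
distributed formation control,'' \emph{arXiv:2612.32482}, 2026.

\bibitem{carlson1963}
D.~Carlson and H.~Schneider, ``Inertia theorems for matrices: The semidefinite
case,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~6,
pp. 430--446, 1963.

\bibitem{qiu2022}
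L.~Qiu, D.~Wang, X.~Mao, and W.~Chen, ``On the phases of a semi-sectorial
matrix,'' \emph{arXiv:2205.07607}, 2022.

\bibitem{dong2014}
J.-G. Dong and L.~Qiu, ``Complex Laplacians and applications in multi-agent
systems,'' \emph{arXiv:1406.1862}, 2014.

\bibitem{williams1967}
J.~P. Williams, ``Spectra of products and numerical ranges,'' \emph{Journal of
Mathematical Analysis and Applications}, vol.~17, pp. 214--220, 1967.

\bibitem{horn1991}
R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge
University Press, 1991.

\end{thebibliography}

\end{document}
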